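# Node-Private Gradient Descent Beyond the Degree Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The node-private gradient descent of Bobocea and Smith has an accuracy guarantee when the input graph obeys a degree bound $D$. It is run, however, with $D$ far below the maximum degree. We ask what a node-private algorithm can minimize in that regime.

The natural objective is $L^D$, the largest loss carried by a fractional subgraph of maximum degree $D$. We determine its price on graphs up to logarithmic factors. For convex losses in $d$ dimensions under $\mu$-Gaussian differential privacy, the optimal error against the benchmark $\min L^{(1+\alpha)D}$ is $\tilde\Theta\big(\frac D\mu\min\{d,\sqrt d/\alpha\}\big)$. Thus Gaussian privacy gains nothing over pure privacy without degree slack, while constant slack restores the $\sqrt d$ rate.

We then remove the degree bound. On every hypergraph, of any rank, our algorithm matches the nonprivate optimum after discounting $\tilde O(\sqrt d/\mu)$ individuals, which is nearly optimal. Our algorithms choose their edges afresh at each step. The usual pipeline, which chooses them once, can need a discount of $\Omega(n)$ on $n$ nodes.

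## I. Introduction

When training examples record interactions between people, the dataset is a graph with individuals as nodes and examples as edges. Node differential privacy hides a node together with all its edges. To achieve it, training algorithms limit each node to about $D$ examples.

Ganesh et al. [3] select a subgraph of maximum degree $D$ once, and obtain a relaxed privacy guarantee. Bobocea and Smith [1], building on Aden-Ali et al. [2], obtain full node privacy with an algorithm called NPGD. At every step it computes Kashin representations of the gradients, then sums each coordinate over its own greedily chosen edges. On graphs of maximum degree $D$, this is ordinary noisy gradient descent.

Their experiments lie far outside that class: one uses $D=26$ on a graph of maximum degree 1,260. Outside the class, NPGD need not descend. Take $D=1$ and a star whose three edges have losses $\langle g_i,\theta\rangle_+$, where
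$$\sqrt3\,g_1=(-1,1,1),\qquad \sqrt3\,g_2=(1,-1,1),\qquad \sqrt3\,g_3=(1,1,-1).$$
In the tight frame $[I\ I]/\sqrt2$ these vectors are already flat. In every coordinate, NPGD keeps one positive and one negative entry, and they cancel. So near $\theta=(t,t,t)$ with $t>0$, its update is pure noise, however many such stars there are. Yet moving to the origin sends every loss to zero.

We therefore ask: *when the degree bound is violated, what can node-private gradient descent minimize?*

### A. Contributions & Results

Each edge $e$ has a convex, 1-Lipschitz loss $\ell_e:\Theta\to[0,1]$, where $\Theta\subset\mathbb R^d$ is compact and convex with diameter at most 1. Write $L=\sum_e\ell_e$. Datasets have at most $m$ edges, for a public $m\ge2$. Throughout, $\mu\le1$ and the degree bound $D$ is a positive integer.

For edge weights $y$ and node weights $p$, write $y(v)=\sum_{e\ni v}y_e$ and $p(e)=\sum_{v\in e}p_v$. For real $D>0$, define
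$$P_D=\{y\in[0,1]^E: y(v)\le D\ \ \forall v\},\qquad \nu_D(w)=\max_{y\in P_D}\langle y,w\rangle,\qquad L^D(\theta)=\nu_D(\ell(\theta)).$$
The function $\nu_D$ is the linear-programming Lipschitz extension of a sum [4]–[6]. NPGD extends the gradient of $L$, whereas $L^D$ extends $L$ itself. It is convex, and equals $L$ on graphs of maximum degree $D$. On other graphs it bounds the loss of *every* subgraph that contribution bounding could have selected.

**Theorem 1 (Graphs).** Let $\alpha\in[0,1]$. There is a node-level $\mu$-GDP algorithm that, on every graph, achieves
$$\mathbb E\,L^D(\hat\theta)-\min_\theta L^{(1+\alpha)D}(\theta)=O\Big(\frac D\mu\min\Big\{d,\ \frac{\sqrt d\,\log^{3/2}m}{\alpha}\Big\}\Big).$$
The second bound is achieved in polynomial time. Conversely, if $m\ge3d^{3/2}D/\mu$, there is a domain $\Theta$ on which every node-level $\mu$-GDP algorithm has error $\Omega\big(\frac D\mu\min\{d,\sqrt d/\alpha\}\big)$ for some graph.

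**Theorem 2 (Hypergraphs).** There is a polynomial-time, node-level $\mu$-GDP algorithm that, on every hypergraph, achieves
$$\mathbb E\,L^D(\hat\theta)-\min_\theta L^{4\lceil\log_2m\rceil D}(\theta)=O\big(D\sqrt d\,\log^{3/2}(m)/\mu\big).$$

To dispense with $D$, we measure error in individuals. A discount $p_v$ lowers the loss of each of $v$'s examples by $p_v$, so a discount of 1 deletes $v$. For $B,k\ge0$, let
$$\operatorname{gap}(\theta,B)=\min\Big\{\|p\|_1:\ p\ge0,\ \sum_e(\ell_e(\theta)-p(e))_+\le B\Big\},$$
$$\mathrm{OPT}_k=\min_\theta\ \min_{p\ge0,\ \|p\|_1\le k}\ \sum_e(\ell_e(\theta)-p(e))_+ .$$
Thus $\mathrm{OPT}_0=\min L$, and $\mathrm{OPT}_k$ is at most the optimum after deleting any $k$ nodes.

**Theorem 3 (No degree bound).** For every $k\ge0$ there is a polynomial-time, node-level $\mu$-GDP algorithm that, on every hypergraph, achieves
$$\mathbb E\operatorname{gap}(\hat\theta,\mathrm{OPT}_k)=O\Big(k\log m+\frac{\sqrt d\,\log^{3/2}m+\log^2m}{\mu}\Big).$$
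On graphs the bound improves to $O(k+\sqrt d\log^{3/2}(m)/\mu)$. A gap of $\Omega(\sqrt d/\mu)$ is necessary for $k=0$, even on matchings with at most $d/\mu$ edges.

Writing $\Gamma=\operatorname{gap}(\hat\theta,\mathrm{OPT}_0)$, we get two consequences.

- One model satisfies $L^D(\hat\theta)\le\min L+D\Gamma$ for all $D$ at once, by (1) below. Taking $D$ to be the maximum degree recovers the promised-degree rate, up to logarithms, without the promise.
- On a graph with $\min L=0$, for every $\eta>0$, all examples with loss above $\eta$ belong to the at most $2\Gamma/\eta$ individuals with $p_v>\eta/2$. This holds whatever the degrees are.

Finally, selecting edges at every step buys accuracy. Call an algorithm *select-then-train* if it works in two phases. It first chooses some $D$ and a subgraph of maximum degree $D$, using only the graph structure. It then trains on that subgraph with $\mu$-GDP for changes to any $D$ examples. The full-batch baseline that [1] adapts from [3] has this form.

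**Proposition 4.** On $K_{n,n}$ with $d=1$, every select-then-train algorithm has $\mathbb E\operatorname{gap}(\hat\theta,\mathrm{OPT}_0)\ge n/10$ for some losses.

On the same inputs, Theorem 3 gives $O(\log^{3/2}(n)/\mu)$.

*Technical contribution: stable selection of the hardest examples.* A subgradient of $L^D$ sums gradients over a maximum-loss subgraph, and one node can change that subgraph entirely. We instead select a fractional subgraph of larger degree that carries essentially as much loss and has a stable gradient sum. On graphs, we let each node's capacity grow with the logarithm of its price. On hypergraphs, we stabilize only the gradient sum, by expressing it as a Gaussian average of scalar Lipschitz extensions. Neither method uses Kashin representations or stores the matrix of per-example gradients.

### B. Definitions

A hypergraph has arbitrary nonempty edges, and a graph has edges of size two. Parallel edges are allowed. Two datasets are *neighbors* if one results from deleting a node and its edges from the other.

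An algorithm is *$\mu$-GDP* if, for any two neighbors, its two output distributions are a common postprocessing of $N(0,1)$ and $N(\mu,1)$. We use these facts from [7]:

- Adding $N(0,S^2\mu^{-2}I)$ to a function of $\ell_2$ sensitivity $S$ is $\mu$-GDP.
- An adaptive composition of $\mu_i$-GDP algorithms is $(\sum_i\mu_i^2)^{1/2}$-GDP.
- For datasets $r$ steps apart, the guarantee holds with $r\mu$. The total variation distance is then at most $2\Phi(r\mu/2)-1\le r\mu/\sqrt{2\pi}$.
- Pure $\varepsilon$-DP implies $O(\varepsilon)$-GDP.

Linear programming duality gives
$$\nu_D(w)=\min_{p\ge0}\ \sum_e(w_e-p(e))_++D\|p\|_1.\tag{1}$$
If each $w_e\in[0,W]$ depends only on $e$'s own record, then $\nu_D(w)$ has sensitivity at most $DW$. Indeed, deleting a node cannot raise the maximum, and removes at most $DW$ from any feasible solution.

We write $g_e(\theta)$ for a subgradient of $\ell_e$ with norm at most 1, and set $J=\lceil\log_2m\rceil$. Running times assume oracles for losses, subgradients and projection onto $\Theta$.

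### C. Related Work

*Node-private optimization.* The accuracy guarantees for gradient descent in [1], [2] assume the degree bound, and both papers leave hypergraphs open. For $L^D$ on arbitrary inputs, the best earlier bound we know comes from the exponential mechanism [8], and is linear in $d$. Dong, Sun and Yi [9] release several sums over multiply owned records, with error governed by the largest individual contribution.

*Error measured in individuals.* Our gap is a convex analogue of the deletion-based error of the shifted inverse mechanism [10] for monotone scalar statistics. Our search for a target loss follows that mechanism's idea.

*Stable optimization.* Raskhodnikova and Smith [11] regularize a flow problem to stabilize its degree list. Yoshida and Zhang [12] regularize the unweighted matching LP by entropy, and bound its $\ell_1$ change under edge deletion by $\tilde O(\sqrt{n/\alpha})$. We need a polylogarithmic bound, with weights and under node deletion. The logarithmic test function in our proof is a classical device from elliptic equations; see [13] for related bounds on electrical flows.

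*Gaussian smoothing.* Differentiating a randomly perturbed maximum is standard [14], [15]. Privatizing a single random directional query appears in DPZero [16]. Here these tools are applied to a Lipschitz extension, which makes the resulting subgraph gradient node-stable.

## II. Methods

All three gradient methods use one primitive.

**Definition 1.** A *$(\kappa,K)$-oracle* takes $\theta$, $D$ and $\rho>0$, and releases a vector $\tilde F$ under node-level $\rho$-GDP, such that:

1. $\mathbb E\tilde F=\sum_ey_eg_e(\theta)$ for some $y\in P_{\kappa D}$ with $\langle y,\ell(\theta)\rangle\ge L^D(\theta)-3$;
2. $\mathbb E\|\tilde F\|^2\le dK^2(m^2+D^2/\rho^2)$.

By convexity, the first property gives, for every $\theta^*\in\Theta$,
$$\langle\mathbb E\tilde F,\theta-\theta^*\rangle\ge\langle y,\ell(\theta)-\ell(\theta^*)\rangle\ge L^D(\theta)-L^{\kappa D}(\theta^*)-3.\tag{2}$$

> **Algorithm 1: Gradient descent with reselection**
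>
> 1. Set $T=m^2$, $\rho=\mu/\sqrt T$ and $Q=\sqrt{2d}\,KD/\mu$. Fix $\theta_1\in\Theta$.
> 2. For $t=1,\dots,T$, call the oracle on $(\theta_t,D,\rho)$ and set $\theta_{t+1}=\Pi_\Theta\big(\theta_t-\tilde F_t/(QT)\big)$.
> 3. Return $\hat\theta=\frac1T\sum_{t\le T}\theta_t$.

### A. Selection on Graphs

Fix $\theta$ and $\alpha\in(0,1]$, and write $\ell_e=\ell_e(\theta)$. Discard the edges with $\ell_e<1/m$. Put $a=\alpha/2$ and $\Lambda=\ln(2m)$.

Let $\chi$ be a nonincreasing $C^1$ function that equals 1 on $(-\infty,1]$ and 0 on $[1+a,\infty)$, with $|\chi'|\le2/a$. Define
$$\phi(t)=\frac{(m+1)^{\chi(t)}-1}{m},\qquad c(t)=D\Big(1+a+\frac{a\ln(mt)}{\Lambda}\Big).$$
We find prices $p_v>0$ and weights $y_e$ that satisfy
$$y_e=\phi\big(p(e)/\ell_e\big)\ \ \text{for all }e,\qquad y(v)=c(p_v)\ \ \text{for all }v.\tag{3}$$
So an edge is kept when its loss exceeds its endpoints' total price, and an expensive node gets a little extra capacity. The oracle releases $\sum_ey_eg_e(\theta)+N(0,K^2D^2\rho^{-2}I)$.

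**Lemma 5.** On graphs, this is a $(1+\alpha,K)$-oracle with $K=30\Lambda^{3/2}/\alpha$.

*Proof.* See Appendix A.

### B. Selection on Hypergraphs

For $j=1,\dots,J$, let $E_j=\{e:2^{-j}<\ell_e(\theta)\le2^{1-j}\}$. Put $\tau=\sqrt{2\ln(2m)}$. For $\xi\in\mathbb R^d$, define
$$w_e(\xi)=3\tau+\operatorname{clip}_{[-\tau,\tau]}\langle g_e(\theta),\xi\rangle,\qquad \Psi(\xi)=\sum_{j=1}^J\nu_{4D}\big(w(\xi)|_{E_j}\big).$$
The oracle draws $\xi\sim N(0,I)$ and releases $\xi\cdot\big(\Psi(\xi)+N(0,K^2D^2\rho^{-2})\big)$. Unlike NPGD, it shifts the coefficients instead of splitting them by sign, and it does not flatten them.

**Lemma 6.** On hypergraphs, this is a $(4J,K)$-oracle with $K=16\tau J$.

*Proof.* See Appendix B.

### C. Privacy and Accuracy Analysis

Projected steps $z_{t+1}=\Pi(z_t-\eta v_t)$ satisfy the standard inequality
$$\frac1T\sum_t\langle v_t,z_t-z\rangle\le\frac1{2\eta T}+\frac\eta{2T}\sum_t\|v_t\|^2\tag{4}$$
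for all feasible $z$ with $\|z-z_1\|\le1$. If $\mathbb E\|v_t\|^2\le Q^2T$ and $\eta=1/(QT)$, the right side has expectation at most $Q$.

*Proof of Theorem 2 and the upper bound in Theorem 1.* Algorithm 1 is $\mu$-GDP by composition. The second oracle property gives $\mathbb E\|\tilde F_t\|^2\le Q^2T$. Combining (2), (4) and the convexity of $L^D$ yields
$$\mathbb E\,L^D(\hat\theta)\le\min L^{\kappa D}+\sqrt{2d}\,KD/\mu+3.$$
Lemmas 5 and 6 now give the two $\sqrt d$ bounds.

For the bound $O(Dd/\mu)$, put $f=L^D-\min L^D$. Sample $\hat\theta$ with density proportional to $e^{-\beta f}$ on $\Theta$, where $\beta=\varepsilon/(2D)$. This is the exponential mechanism, and it is $\varepsilon$-DP. We may assume that $\Theta$ has full dimension.

Let $Z(\beta)=\int_\Theta e^{-\beta f}$. Contracting $\Theta$ towards a minimizer and using convexity shows that $\beta^dZ(\beta)$ is nondecreasing. Hence $\mathbb Ef=-Z'/Z\le d/\beta$. Take $\varepsilon=\Theta(\mu)$ and use $L^D\le L^{(1+\alpha)D}$. ∎

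### D. Removing the Degree Bound

Dualizing the constraint in the definition of the gap, with multiplier $1/D$, and applying (1) gives
$$\operatorname{gap}(\theta,B)=\sup_{D>0}\frac{(L^D(\theta)-B)_+}{D}=\max_{1\le D\le m}\frac{(L^D(\theta)-B)_+}{D}.\tag{5}$$
The second equality holds because $L^D=DL^1$ for $D\le1$ and $L^D=L$ for $D\ge m$. It follows that the gap is at most $m$, is 1-Lipschitz in $B$, and has node sensitivity at most 1.

Let $\mathcal D=\{1,2,4,\dots,2^J\}$ and $h_D=(L^D-B)/D$. Rounding $D$ up to a power of two in (5) gives
$$\operatorname{gap}(\theta,B)\le2\max_{D\in\mathcal D}h_D(\theta)_+.\tag{6}$$

*Proof of the upper bounds in Theorem 3.* We first choose $B$, and then play a game between $\theta$ and $D$.

**Choosing the target.** The function $q(B)=\min_\theta\operatorname{gap}(\theta,B)$ is nonincreasing, has sensitivity at most 1, and vanishes at $2^J$. Let $\sigma=\sqrt{3J}/\mu$ and $\zeta=\sigma\sqrt{2\ln(2Jm)}$.

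Bisect the interval $[0,2^J]$ a total of $J$ times. Keep the upper half exactly when $q(\text{midpoint})+N(0,\sigma^2)>k+\zeta$. Call the final interval $[B-1,B]$. This search is $\mu/\sqrt3$-GDP.

With probability at least $1-1/m$, every noise term is at most $\zeta$ in absolute value. In that case $q(B)\le k+2\zeta$, and either $B=1$ or $q(B-1)>k$. Since $q(\mathrm{OPT}_k)\le k$, we get $B\le\mathrm{OPT}_k+1$.

**The game.** Condition on $B$, and let $\theta^*$ attain $q(B)$. Set $T=m^2$ and $\rho=\mu/\sqrt{3T}$. Maintain $\lambda_t\in\{\lambda\in\mathbb R^{\mathcal D}:\lambda\ge0,\ \|\lambda\|_1\le1\}$, starting from 0. Step $t$ has two parts.

1. Draw $D$ with probability $\lambda_{t,D}$, call the oracle on $(\theta_t,D,\rho)$, and take a projected descent step along $\tilde F/D$. With the remaining probability, leave $\theta_t$ unchanged.
2. Release $\tilde h_t=(h_D(\theta_t))_{D\in\mathcal D}+N(0,(J+1)\rho^{-2}I)$, and take a projected ascent step in $\lambda$ along $\tilde h_t$.

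Return the average $\hat\theta$ of the $\theta_t$. Each of the $2T$ releases is $\rho$-GDP, so the whole algorithm is $\mu$-GDP.

By (1), $L^{\kappa D}(\theta^*)\le B+\kappa Dq(B)$. So (2) gives
$$\langle\mathbb E\tilde F/D,\theta_t-\theta^*\rangle\ge h_D(\theta_t)-\kappa q(B)-3.$$
Apply (4) to the $\theta$ steps with $Q=2K\sqrt d/\mu$ to obtain
$$\mathbb E\,\frac1T\sum_t\langle\lambda_t,h(\theta_t)\rangle\le\kappa q(B)+3+2K\sqrt d/\mu.$$

Since $|h_D|\le2m$, we can apply (4) to the $\lambda$ steps with $Q=\sqrt7(J+1)/\mu$. The noise in $\tilde h_t$ has mean zero given $\lambda_t$, and its average over $t$ has expected norm at most $\sqrt3(J+1)/\mu$. Using the convexity of each $h_D$, we conclude that
$$\mathbb E\max_{D\in\mathcal D}h_D(\hat\theta)_+\le\kappa q(B)+3+\frac{2K\sqrt d+5(J+1)}{\mu}.$$

Now use (6). Replacing $B$ by $\mathrm{OPT}_k$ costs at most 1, and failure of the search costs at most 1 in expectation. Since $\zeta=O(\log(m)/\mu)$, Lemma 6 gives the hypergraph bound. Lemma 5 with $\alpha=1$ gives the graph bound. ∎

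We have treated $q(B)$ and the solution of (3) as exact. Both come from convex programs. Computing $q$ to additive error 1 and $y$ to $\ell_1$ error 1, deterministically, takes polynomial time and changes only constants.

## III. Lower Bounds

### A. The Price of Small Slack

The construction uses one node to decide which way a long alternating path is matched.

*Proof of the lower bounds in Theorems 1 and 3.* It suffices to treat $D=1$. Replacing each edge by $D$ parallel copies gives an instance whose $L^{tD}$ is $D$ times the original $L^t$, for all $t$.

Let $w=1/(2\sqrt d)$, $\Theta=[0,w]^d$ and $N=\lfloor1/\mu\rfloor$. Suppose first that $\alpha\le1/20$. Set
$$M=\big\lfloor\min\{\sqrt d,\ 1/(20\alpha)\}\big\rfloor\ge1,\qquad H=Mw.$$

A gadget for coordinate $i$ is a path $v_0,\dots,v_{2M}$. Its odd edges have loss $H+\theta_i$, and its even edges have loss $H+w-\theta_i$. We attach one more node by an edge of constant loss $H$: at $v_{2M}$ if the gadget has type 0, and at $v_0$ if it has type 1. All losses lie in $[0,1]$.

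The gadget is bipartite, so its $L^1$ is attained by a matching. A gadget of type $b_i$ has a unique perfect matching, of loss
$$(M+1)H+M|\theta_i-b_iw|.$$
Every other matching has at most $M$ edges, and so has loss at most $M(H+w)=(M+1)H$. The displayed expression is therefore the gadget's $L^1$.

For $b\in\{0,1\}^d$, let $G_b$ contain $N$ disjoint gadgets of type $b_i$ for each $i$. It has at most $3d^{3/2}/\mu$ edges. Flipping $b_i$ takes $N$ node deletions followed by $N$ insertions. It therefore changes the output distribution by at most $2\Phi(1)-1<0.7$ in total variation. For uniform $b$, this gives
$$\mathbb E|\hat\theta_i-b_iw|\ge\tfrac12(1-0.7)\,w=0.15\,w.$$

Since $P_{1+\alpha}\subseteq(1+\alpha)P_1$, we have $\min L^{1+\alpha}\le(1+\alpha)\,dN(M+1)H$. Also $\alpha(M+1)\le0.1$. Hence the expected error is at least
$$dNMw\,\big(0.15-\alpha(M+1)\big)\ \ge\ \frac{NM\sqrt d}{40}\ =\ \Omega\Big(\frac1\mu\min\{d,\sqrt d/\alpha\}\Big).$$

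For $\alpha>1/20$, let each gadget be a single edge with loss $|\theta_i-b_iw|$. Flipping $b_i$ again takes $2N$ steps. Now $\min L=0$ and $L^1(\theta)=\operatorname{gap}(\theta,0)=L(\theta)$. The expected error is at least $0.15\,dNw=\Omega(\sqrt d/\mu)$. This also proves the lower bound in Theorem 3. ∎

### B. Selecting Once

*Proof of Proposition 4.* Let $\Theta=[0,1]$. Draw a uniform bit $b$ and a uniform perfect matching of $K_{n,n}$. Give the matching edges loss $|\theta-b|$, and give all other edges loss 0. Then $\mathrm{OPT}_0=0$ and $\operatorname{gap}(\theta,0)=n|\theta-b|$.

Condition on the first phase. It selects at most $nD$ edges, independently of the matching. So the number $Z$ of selected matching edges has mean at most $D$.

Flipping $b$ changes $\lceil Z/D\rceil$ groups of at most $D$ examples. Averaged over the matching, the total variation distance between the two outputs is therefore at most
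$$\frac{\mu\,\mathbb E\lceil Z/D\rceil}{\sqrt{2\pi}}\le\frac2{\sqrt{2\pi}}<0.8.$$
It follows that $\mathbb E|\hat\theta-b|\ge0.1$. ∎

## IV. Discussion

Node-private gradient descent can have an accuracy guarantee on every input, provided it selects edges by their current loss and has some slack in the degree. Repeated selection is the main computational cost in [1], but it also achieves accuracy that select-then-train algorithms cannot.

Several limitations remain. Our bounds on graphs are tight only up to a factor of $\log^{3/2}m$, and the lower bound uses parallel edges when $D>1$. On hypergraphs, we do not know whether constant slack suffices. The guarantees concern empirical loss, and $L^D$ is a worst-case objective that emphasizes hard examples, including mislabeled ones. Finally, we have not run experiments, and our constants are much larger than those of NPGD.

## Appendix A: Selection on Graphs

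Both appendices use the following observation. Let $z\in P_D$ and $y\in[0,1]^E$, and put $\delta^+=(z-y)_+$ and $\delta^-=(y-z)_+$. For $R\ge1$,
$$y(v)\ge RD\quad\Longrightarrow\quad\delta^-(v)\ge R\,\delta^+(v).\tag{7}$$
Indeed, $\delta^-(v)-\delta^+(v)=y(v)-z(v)\ge(R-1)D\ge(R-1)\delta^+(v)$.

*Proof of Lemma 5.*

**Existence and feasibility.** System (3) says that $p$ is a stationary point of
$$\sum_e\int_{p(e)}^\infty\phi(t/\ell_e)\,dt+\sum_v\int_0^{p_v}c(t)\,dt.$$
This function is continuous, strictly convex and coercive on $[0,\infty)^V$. Its derivative in $p_v$ tends to $-\infty$ as $p_v\to0$. So its minimizer is interior and is the unique solution of (3).

If $p_v>2$, then $y(v)=0<c(p_v)$, which is impossible. Hence $p_v\le2$, and $y(v)\le c(2)=(1+\alpha)D$.

**Selected loss.** Take $z\in P_D$ supported on the retained edges, and let $R=1+a$. If $\delta^+_e>0$, then $y_e<1$, so $\ell_e\le p(e)$. If $\delta^-_e>0$, then $y_e>0$, so $\ell_e\ge p(e)/R$. Therefore
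$$\langle z-y,\ell\rangle\le\sum_vp_v\big(\delta^+(v)-\delta^-(v)/R\big).$$
A node with $p_v\ge1/m$ has $y(v)\ge RD$, so its term is nonpositive by (7). The other nodes contribute at most $\frac1m\sum_v\delta^+(v)\le2$. The discarded edges have total loss at most 1. Thus $\langle y,\ell\rangle\ge L^D(\theta)-3$.

**Sensitivity.** We show that deleting a node $s$ changes $y$ by at most $KD$ in $\ell_1$. Since $\|g_e\|\le1$, this gives $\rho$-GDP. The second moment is at most $m^2+dK^2D^2/\rho^2$, so the lemma follows.

Raise $p_s=r$ from its equilibrium value $r_0$ to 2, keeping (3) at every edge and every other node. The argument above still gives unique prices, all at most 2. They are $C^1$ in $r$ by the implicit function theorem, since the Hessian is positive definite. At $r=2$ the edges at $s$ have weight zero, so the rest is the solution for $G-s$.

Write
$$x_v=\frac{dp_v}{dr},\qquad\omega_e=\frac{|\phi'(p(e)/\ell_e)|}{\ell_e},\qquad\gamma_v=c'(p_v)=\frac{aD}{\Lambda p_v},\qquad I=\frac d{dr}\big(c(r)-y(s)\big).$$
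Then $x_s=1$, and $\dot y_e=-\omega_e(x_u+x_v)$ for $e=uv$. Differentiating (3) gives, at every node $v$,
$$\sum_{e=uv}\omega_e(x_u+x_v)+\gamma_vx_v=I\cdot\mathbf 1[v=s].$$
Let $\psi$ be odd and nondecreasing. Multiply by $\psi(x_v)$ and sum over $v$:
$$\sum_{e=uv}\omega_e(x_u+x_v)\big(\psi(x_u)+\psi(x_v)\big)+\sum_v\gamma_vx_v\psi(x_v)=I\,\psi(1).\tag{8}$$
Every term on the left is nonnegative.

Taking $\psi=\operatorname{sign}$ in (8) gives $\sum_v\gamma_v|x_v|\le I$. In particular $I\ge0$, so $y(s)\le c(r)$ throughout. Hence $y(v)\le2D$ at all nodes, for all $r\in[r_0,2]$.

Next take $\psi(x)=\operatorname{sign}(x)\ln(1+m^2|x|)$. Then $\psi'(x)=1/(|x|+m^{-2})$ and $\psi(1)\le2\Lambda$. By the mean value theorem between $-x_v$ and $x_u$, equation (8) gives
$$\sum_{e=uv}\frac{\omega_e(x_u+x_v)^2}{|x_u|+|x_v|+m^{-2}}\le2\Lambda I.\tag{9}$$

We now bound the $\omega_e$. By construction, $|\phi'|\le(2\Lambda/a)(\phi+1/m)$. Also, $\omega_e>0$ forces $p(e)\le2\ell_e$, so $1/\ell_e\le2/p_v$ for $v\in e$. With $C=12\Lambda^2/a^2$, we get
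$$\sum_{e\ni v}\omega_e\le\frac{2\Lambda}a\cdot\frac2{p_v}\,(2D+1)\le C\gamma_v.$$
Since $\ell_e\ge1/m$, we also have $m^{-2}\sum_e\omega_e\le4\Lambda/a\le C$. Together these give
$$\sum_{e=uv}\omega_e\big(|x_u|+|x_v|+m^{-2}\big)\le C(I+1).\tag{10}$$

By Cauchy–Schwarz, (9) and (10),
$$\|\dot y\|_1\le\sqrt{2\Lambda C\,I(I+1)}\le\sqrt{2\Lambda C}\,\big(I+\tfrac12\big).$$
Finally, $\int_{r_0}^2I\,dr=c(2)\le2D$. So the total change in $y$ is at most
$$\sqrt{2\Lambda C}\,(2D+1)\le30\Lambda^{3/2}D/\alpha.\qquad∎$$

## Appendix B: Selection on Hypergraphs

We first show that extra capacity compensates for optimizing the wrong weights.

**Lemma 7.** Suppose that $0\le\beta w_e\le\ell_e\le R\beta w_e$ for all $e$, where $\beta>0$ and $R\ge1$. If $y$ maximizes $\langle y,w\rangle$ over $P_{RD}$, then $\langle y,\ell\rangle\ge\nu_D(\ell)$.

*Proof.* Take $z\in P_D$, and consider moving $y$ in the direction $R\delta^+-\delta^-$. This raises only coordinates below 1 and lowers only positive ones. By (7), it does not increase $y(v)$ at any node with $y(v)=RD$. A small step is therefore feasible, and optimality gives $R\langle\delta^+,w\rangle\le\langle\delta^-,w\rangle$. Hence
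$$\langle z-y,\ell\rangle\le R\beta\langle\delta^+,w\rangle-\beta\langle\delta^-,w\rangle\le0.\qquad∎$$

*Proof of Lemma 6.* Fix $\xi$. An edge's class and its weight $w_e\in[2\tau,4\tau]$ depend only on its own record. So $\Psi(\xi)$ has sensitivity at most $J\cdot4D\cdot4\tau=KD$, and the release is $\rho$-GDP even if $\xi$ is public. The second moment bound follows from $0\le\Psi\le4\tau m\le Km$.

It remains to compute the mean. On each $E_j$, let $y(\xi)$ be the first optimal vertex of its linear program in a fixed order. Set $y_e(\xi)=0$ outside the classes. Then $y(\xi)\in P_{4JD}$.

Within a class, the ratio $\ell_e/w_e$ varies by a factor of at most 4. The edges outside all classes have total loss at most 1. By Lemma 7 and the subadditivity of $\nu_D$,
$$\langle y(\xi),\ell\rangle\ge\sum_j\nu_D(\ell|_{E_j})\ge L^D(\theta)-1.\tag{11}$$

The function $\Psi$ is Lipschitz, so it is differentiable almost everywhere. Moreover, $\Psi(\xi')\ge\langle y(\xi),w(\xi')\rangle$ for all $\xi'$, with equality at $\xi'=\xi$. The two sides therefore have the same gradient at $\xi$ whenever both are differentiable there. So, almost surely,
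$$\nabla\Psi(\xi)=\sum_ey_e(\xi)\,\mathbf 1\big[|\langle g_e,\xi\rangle|<\tau\big]\,g_e.$$

Gaussian integration by parts now gives
$$\mathbb E\tilde F=\mathbb E[\xi\Psi(\xi)]=\mathbb E\nabla\Psi(\xi)=\sum_e\bar y_eg_e,\qquad\bar y_e=\mathbb E\Big[y_e(\xi)\,\mathbf 1\big[|\langle g_e,\xi\rangle|<\tau\big]\Big].$$
The set $P_{4JD}$ is convex and closed under lowering coordinates towards zero, so $\bar y\in P_{4JD}$. Each indicator fails with probability at most $2e^{-\tau^2/2}=1/m$. With (11), this gives $\langle\bar y,\ell\rangle\ge L^D(\theta)-2$. ∎
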